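\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\large \textbf{DIMENSION THEORETIC RESULTS FOR NEURAL NETWORKS WITH LIMITED
WEIGHTS AND FOR KOLMOGOROV SUPERPOSITIONS}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} We prove that for $n\geq 2$ any $2n-1$ continuous
functions on the $n$-dimensional cube admit a closed path whose length is
bounded in terms of $n$. Superpositions with these inner functions can
therefore neither approximate nor interpolate arbitrary data. In particular,
single hidden layer networks with $k\geq 2$ weight directions can be dense
only on compact sets of mod $2$ dimension at most $k/2$. For interpolation we
show that the number $2n$ is exact. We also prove that Kolmogorov's formula
with $2n+1$ terms holds for all functions on $\mathbb{R}^{n}$ with entire
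inner functions, and that the outer function can be taken bounded whenever
the represented function is bounded.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A basic question about a neural network is how much of it can be fixed in
advance without destroying its ability to approximate. The simplest model has
one hidden layer and computes the functions
\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma (\mathbf{w}^{i}\cdot \mathbf{x}-\theta _{i}),\qquad
\mathbf{x}\in \mathbb{R}^{d}.  \tag{1.1}
\end{equation*}
If all parameters are free and $\sigma $ is a continuous nonpolynomial
function, these networks are dense in $C(X)$ for every compact
$X\subset \mathbb{R}^{d}$ (see \cite{LLPS}). Suppose now that the weights lie
in the union $W$ of $k$ lines $\mathbb{R}\mathbf{a}^{1},...,\mathbb{R}\mathbf{a}^{k}$
and that the thresholds lie in an open interval $\Theta $. Denote the
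resulting space by $\mathcal{M}(\sigma ;W,\Theta )$. Ismailov and Savas
\cite{IS} showed that it is dense in $C(X)$ precisely when no nonzero measure
on $X$ has zero projections in all $k$ directions. For $k=2$ the lightning
bolt principle of Marshall and O'Farrell \cite{MO} turns this into a
geometric condition. For $k>2$ the geometric information in \cite{IS} is that
$X$ contains no \textit{closed path}, that is, no finite set supporting such
a measure, and therefore has no interior. This leaves open how large $X$ can
be.

The question belongs to the theory of linear superpositions
\begin{equation*}
\sum_{i=1}^{k}g_{i}(h_{i}(x)),\qquad x\in X,  \tag{1.2}
\end{equation*}
in which the continuous inner functions $h_{i}$ are fixed and the outer
functions $g_{i}$ vary. Let $I=[0,1]$ and $n\geq 2$. Kolmogorov \cite{K}
found $2n+1$ inner functions for which the sums (1.2) with continuous $g_{i}$
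fill all of $C(I^{n})$. Sternfeld \cite{S85} proved that $2n$ functions never
do so; shorter proofs are in \cite{Dz,Lev}. These proofs produce measures
with small projections, but not with zero projections. Thus they do not
exclude density, or interpolation, or representation with arbitrary outer
functions. Ismailov \cite{I08} showed that every function on $X$ has the form
(1.2), with arbitrary $g_{i}$, if and only if $X$ has no closed paths. He
asked whether $I^{n}$ can be free of closed paths for some $k<2n+1$, and the
question is repeated in \cite{Notes}. The only published obstruction we know
for general continuous $h_{i}$ is the absence of interior points, which gives
$k\geq n+1$.

A second classical question concerns the regularity of the inner functions.
They can be chosen Lipschitz \cite{Fr}, also when discontinuous functions are
to be represented \cite{I23}. By the theorems of Vitushkin and Henkin
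\cite{H,VH}, they cannot be continuously differentiable if the outer
functions are to be continuous.

The main result of this paper (Theorem 2.3) is that for $k\leq 2n-1$ closed
paths always exist, and that one of them has at most $4^{k}$ points. The
theorem also covers vector valued inner maps and general compact spaces. It
bounds the dimension of the sets on which $\mathcal{M}(\sigma ;W,\Theta )$ is
dense, and this bound is attained for odd $k$ (Theorem 2.4). In the opposite
direction, we prove that Kolmogorov's formula holds with entire inner
functions and a bounded outer function (Theorem 2.7). With $2n$ of the same
functions one can exclude all closed paths up to any prescribed length. Hence
the least number of inner functions which allows interpolation at any $N$
points of $I^{n}$ is exactly $2n$ for all large $N$ (Theorem 2.8). Ismailov's
question is thus answered for every $k$ except $k=2n$. For this one value,
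closed paths of unrestricted length and density remain undecided.

\bigskip

\begin{center}
{\large \textbf{2. Dimension theoretic results}}
\end{center}

We first prove the existence of closed paths, and then construct inner
functions which avoid them.

Let $X$ be a compact metric space and let
$h_{1},...,h_{k}:X\rightarrow \mathbb{R}^{m}$ be continuous. For a signed
measure $\mu $ on $X$, we write $h_{i}\circ \mu $ for its image under $h_{i}$
and $\Vert \mu \Vert $ for its total variation. The unit mass at $x$ is
denoted by $\delta _{x}$. A \textit{closed path} is the support of a nonzero
finitely supported measure $\mu $ such that
\begin{equation*}
h_{i}\circ \mu =0,\qquad i=1,...,k.  \tag{2.1}
\end{equation*}
Condition (2.1) says that $\mu $ annihilates all sums (1.2), so a closed path
prevents their density in $C(X)$. We say that $h_{1},...,h_{k}$
\textit{interpolate at $N$ points} if every function given on at most $N$
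points of $X$ is the restriction of a sum (1.2). By linear algebra, this
holds if and only if there is no closed path with at most $N$ points.

The spaces considered below are locally compact, separable and metrizable.
All cohomology is \v{C}ech cohomology with coefficients in $\mathbb{Z}/2$,
and $H_{c}^{\ast }$ denotes cohomology with compact supports. The
\textit{mod $2$ dimension} of a space $Y$ is
\begin{equation*}
\dim _{2}Y=\sup \{q:H_{c}^{q}(U)\neq 0\text{ for some open }U\subset Y\}.
\end{equation*}
It does not exceed the covering dimension, and the two agree for polyhedra
and manifolds. We use the following standard properties.

\medskip

(D1) If $Y^{\prime }\subset Y$ is locally compact, then
$\dim _{2}Y^{\prime }\leq \dim _{2}Y$.

(D2) If $Y$ is a countable union of compact sets $Y_{i}$, then
$\dim _{2}Y=\sup_{i}\dim _{2}Y_{i}$.

(D3) If $F:Y\rightarrow Y^{\prime }$ is a continuous map of compact spaces,
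then
\begin{equation*}
\dim _{2}Y\leq \dim _{2}Y^{\prime }+\sup_{y\in Y^{\prime }}\dim _{2}F^{-1}(y).
\end{equation*}

(D4) A compact set $Y\subset \mathbb{R}^{q}$ with $\dim _{2}Y\geq q$ has an
interior point.

\medskip

For (D1) and (D2) see \cite[Section 1]{Dr} or \cite[Section II.16]{Br}.
Property (D3) follows from the Leray spectral sequence with compact supports
\cite[Chapter IV]{Br}. Property (D4) follows from the same statement for the
covering dimension \cite[Chapter IV]{HW}.

The first lemma is a statement of Bourgin--Yang type. The method is classical
(see \cite{Y} and, for deleted squares, \cite{VS}). We include a proof
because we need the lemma for arbitrary compact sets.

\bigskip

\textbf{Lemma 2.1.} \textit{Let $Z$ be a compact subset of a Euclidean space
with $\dim _{2}Z=D$, and let $F:Z\rightarrow \mathbb{R}^{p}$ be continuous,
where $1\leq p<D$. Then the set}
\begin{equation*}
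E=\{(z,z^{\prime })\in Z\times Z:z\neq z^{\prime },\ F(z)=F(z^{\prime })\}
\end{equation*}
\textit{satisfies $\dim _{2}E\geq 2D-p$.}

\begin{proof}
For a space $U$, let $SU$ be the space of unordered pairs of points of $U$.
It contains $U$ as a closed subset, the diagonal. Put
$U^{\ast }=SU\setminus U$. Let $\omega \in H^{1}(U^{\ast })$ be the class of
the double covering by ordered pairs, and let
$\partial :H_{c}^{D}(U)\rightarrow H_{c}^{D+1}(U^{\ast })$ be the connecting
homomorphism. Define
\begin{equation*}
\Lambda :H_{c}^{D}(U)\rightarrow H_{c}^{2D}(U^{\ast }),\qquad
\Lambda \xi =\omega ^{D-1}\,\partial \xi .
\end{equation*}
This linear map commutes with restriction to closed subsets of $U$ and with
extension by zero from open subsets of $U$. We claim that it is injective for
every open $U\subset Z$, and prove this in three steps.

First take $U=\mathbb{R}^{D}$. The midpoint and the difference of a pair
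identify $SU$ with the product of $\mathbb{R}^{D}$ and the open cone over
$\mathbb{R}P^{D-1}$. Thus
$U^{\ast }=\mathbb{R}^{D}\times (0,\infty )\times \mathbb{R}P^{D-1}$. If $\xi $
and $\tau $ generate $H_{c}^{D}(\mathbb{R}^{D})$ and $H_{c}^{1}((0,\infty ))$,
then $\partial \xi =\xi \times \tau \times 1$. Hence
$\Lambda \xi =\xi \times \tau \times \omega ^{D-1}$ generates the top
cohomology group of the connected manifold $U^{\ast }$.

Next take $U=P\setminus R$, where $R$ is a subcomplex of a finite simplicial
complex $P$, and let $0\neq \xi \in H_{c}^{D}(U)=H^{D}(P,R)$. Choose a
relative simplicial $D$-cycle $c$ with $\langle \xi ,c\rangle =1$. After
restriction to a closed subset, we may assume that $U$ is the union of the
closed simplices of $c$ with $R$ removed. Then $\xi =\sum \xi _{\Delta }$,
where $\Delta $ runs over an odd number of open $D$-simplices and
$\xi _{\Delta }$ is the extension by zero of the generator of
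$H_{c}^{D}(\Delta )$. The locally finite cycle $c\times c$ in $U\times U$ is
invariant under the interchange of the factors. Outside the diagonal it
therefore descends to a locally finite mod $2$ cycle $c^{\ast }$ in
$U^{\ast }$. On each open set $\Delta ^{\ast }$ the cycle $c^{\ast }$ is the
fundamental cycle, so the first step gives
$\langle \Lambda \xi _{\Delta },c^{\ast }\rangle =1$. Consequently
$\langle \Lambda \xi ,c^{\ast }\rangle =1$ and $\Lambda \xi \neq 0$.

Finally take $U=Z\setminus A$ with $A$ closed. Write $(Z,A)$ as the
intersection of a decreasing sequence of compact polyhedral pairs
$(P_{i},R_{i})$. We have $H_{c}^{D}(U)=H^{D}(Z,A)$ and
$H_{c}^{2D}(U^{\ast })=H^{2D}(SZ,B)$, where $B$ consists of the diagonal and
of the pairs meeting $A$. The compact pair $(SZ,B)$ is the intersection of
the pairs built in the same way from $(P_{i},R_{i})$. The homomorphisms
induced by these inclusions commute with $\Lambda $, since each is a
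restriction to a closed subset followed by an extension by zero. By the
continuity of \v{C}ech cohomology, $\Lambda $ is a direct limit of injective
maps. This proves the claim.

Now choose an open $U\subset Z$ and a nonzero $\xi \in H_{c}^{D}(U)$. Put
\begin{equation*}
\eta =\omega ^{D-1-p}\,\partial \xi \in H_{c}^{2D-p}(U^{\ast }),
\end{equation*}
so that $\omega ^{p}\eta =\Lambda \xi \neq 0$. Let $E^{\ast }\subset U^{\ast }$
be the closed set of pairs $\{z,z^{\prime }\}$ with $F(z)=F(z^{\prime })$. On
$U^{\ast }\setminus E^{\ast }$, the line spanned by $F(z)-F(z^{\prime })$
defines a map to $\mathbb{R}P^{p-1}$ which classifies the double covering.
Hence $\omega ^{p}$ vanishes there. If the restriction of $\eta $ to
$E^{\ast }$ were zero, then $\eta $ would be extended by zero from
$U^{\ast }\setminus E^{\ast }$, and we would get $\omega ^{p}\eta =0$. Thus
$H_{c}^{2D-p}(E^{\ast })\neq 0$. Since $E^{\ast }$ is a countable union of
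compact sets homeomorphic to subsets of $E$, the lemma follows from (D1) and
(D2).
\end{proof}

We shall make the images in (2.1) vanish one after another, each time by
subtracting two measures with equal images. For linear $h_{i}$ on an open set
this is the familiar way of producing the vertices of a parallelepiped (see
\cite{BP}). For general maps the two measures may cancel, partly or
completely. We control the cancellation by following whole families of
measures and counting their dimension per point.

Let $K_{1},...,K_{N}$, $N\geq 1$, be pairwise disjoint compact subsets of
$X$, and let $\varepsilon _{1},...,\varepsilon _{N}$ be signs $\pm 1$. For
$z=(z_{1},...,z_{N})\in K_{1}\times \cdots \times K_{N}$ put
\begin{equation*}
\mu _{z}=\sum_{l=1}^{N}\varepsilon _{l}\delta _{z_{l}}.
\end{equation*}
These measures are nonzero, and different $z$ give different measures. A
nonempty compact set $Z\subset K_{1}\times \cdots \times K_{N}$ is called a
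\textit{$j$-family of length $N$} if the measures
$h_{1}\circ \mu _{z},...,h_{j}\circ \mu _{z}$ do not depend on $z\in Z$. For
instance, $X$ itself is a $0$-family of length $1$.

\bigskip

\textbf{Lemma 2.2.} \textit{Let $X$ be a compact subset of a Euclidean space,
$1\leq j\leq k$ and $\gamma >m$. Assume that $X$ carries a $(j-1)$-family $Z$
of length $N$ with $\dim _{2}Z\geq \gamma N$. Then $X$ carries a $j$-family
$Z^{\prime }$ of length $N^{\prime }\leq 2N$ such that}
\begin{equation*}
\dim _{2}Z^{\prime }\geq \left( \gamma -\frac{m}{2}\right) N^{\prime }
\end{equation*}
\textit{and $h_{i}\circ \mu _{z}=0$ for all $z\in Z^{\prime }$ and $i\leq j$.}

\begin{proof}
We may assume that $N$ is the least length for which the hypothesis holds
with the given $\gamma $. Apply Lemma 2.1 to the map
\begin{equation*}
F:Z\rightarrow \mathbb{R}^{mN},\qquad F(z)=(h_{j}(z_{1}),...,h_{j}(z_{N})).
\tag{2.2}
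\end{equation*}
This is allowed because $mN<\gamma N$. We obtain
$\dim _{2}E\geq (2\gamma -m)N$.

Take a nonempty set $T\subset \{1,...,N\}$ and, for each $l\in T$, two
disjoint compact sets $B_{l},B_{l}^{\prime }\subset K_{l}$. Consider the
compact set
\begin{equation*}
C=\{(z,z^{\prime })\in E:\ z_{l}=z_{l}^{\prime }\text{ for }l\notin T,\quad
z_{l}\in B_{l}\text{ and }z_{l}^{\prime }\in B_{l}^{\prime }\text{ for }l\in T\}.
\end{equation*}
Countably many sets of this form cover $E$. By (D2) we can fix one of them
with $\dim _{2}C\geq (2\gamma -m)N$. Let $Z^{\prime }$ be its image under the
projection
\begin{equation*}
\pi (z,z^{\prime })=(z_{l},z_{l}^{\prime })_{l\in T}.
\end{equation*}
Give $z_{l}$ the sign $\varepsilon _{l}$ and $z_{l}^{\prime }$ the sign
$-\varepsilon _{l}$. The measure attached to $\pi (z,z^{\prime })$ is then
$\mu _{z}-\mu _{z^{\prime }}$. Its images under $h_{1},...,h_{j-1}$ vanish
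because $Z$ is a $(j-1)$-family, and its image under $h_{j}$ vanishes because
$F(z)=F(z^{\prime })$. The sets $B_{l},B_{l}^{\prime }$ are pairwise disjoint,
so $Z^{\prime }$ is a $j$-family of length $N^{\prime }=2|T|$.

We claim that every fiber of $\pi :C\rightarrow Z^{\prime }$ has mod $2$
dimension at most $\gamma (N-|T|)$. If $|T|=N$, the fibers are points.
Otherwise the coordinates $(z_{l})_{l\notin T}$ map a fiber homeomorphically
onto a compact subset of $\prod_{l\notin T}K_{l}$. The remaining coordinates
of $z\in Z$ are constant on the fiber, so this subset is a $(j-1)$-family of
length $N-|T|<N$. The claim now follows from the minimality of $N$.

By (D3) and the inequality $\gamma <2\gamma -m$,
\begin{equation*}
\dim _{2}Z^{\prime }\geq (2\gamma -m)N-\gamma (N-|T|)\geq (2\gamma -m)|T|
=\left( \gamma -\frac{m}{2}\right) N^{\prime }.\qedhere
\end{equation*}
\end{proof}

Thus each real valued inner function costs only half a dimension per point.
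We can now prove the main result.

\bigskip

\textbf{Theorem 2.3.} \textit{Let $1\leq m<n$ be integers, let $X$ be a
compact metric space with $\dim _{2}X\geq n$, and let
$h_{1},...,h_{k}:X\rightarrow \mathbb{R}^{m}$ be continuous. If}
\begin{equation*}
(k+1)m\leq 2n,  \tag{2.3}
\end{equation*}
\textit{then $X$ contains a closed path with at most $4^{k-1}+2^{k-1}$
points. In particular, this holds for any $k\leq 2n-1$ continuous real
functions on $I^{n}$, $n\geq 2$.}

\begin{proof}
If $(h_{1},...,h_{k})$ is not injective, there is a closed path with two
points. So we may regard $X$ as a subset of $\mathbb{R}^{km}$. Since $n>m$,
this forces $k\geq 2$.

Let $O$ be the union of all open subsets of $X$ of mod $2$ dimension less
than $n$. Countably many of them cover $O$, so $\dim _{2}O<n$ by (D1) and
(D2). In particular $O\neq X$. If $V\subset X$ is open and
$\dim _{2}(V\setminus O)<n$, then likewise $\dim _{2}V<n$, so that
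$V\subset O$. Replacing $X$ by $X\setminus O$, we may therefore assume that
\begin{equation*}
\dim _{2}V\geq n\quad \text{for every nonempty open }V\subset X.  \tag{2.4}
\end{equation*}

Let $Y\subset X$ be any compact set with $\dim _{2}Y\geq n$. Start from the
$0$-family $Y$ and apply Lemma 2.2 in $Y$ successively for $j=1,...,k-1$,
with $\gamma =n-(j-1)m/2$. By (2.3), each of these numbers $\gamma $ is at
least $3m/2$, and $n-(k-1)m/2\geq m$. We obtain in $Y$ a family $Z$ of length
$N$ such that
\begin{equation*}
N\leq 2^{k-1},\qquad \dim _{2}Z\geq mN,\qquad
h_{i}\circ \mu _{z}=0\quad (z\in Z,\ i<k).  \tag{2.5}
\end{equation*}
We shall use this construction twice.

First take $Y=X$, and define $F$ by (2.2) with $j=k$. If $F(z)=F(z^{\prime })$
for some $z\neq z^{\prime }$ in $Z$, then $\mu _{z}-\mu _{z^{\prime }}$ gives
a closed path with at most $2^{k}$ points, and we are done. Otherwise $F$
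embeds $Z$ into $\mathbb{R}^{mN}$, and by (D4) its image has an interior
point. Hence there are a closed $m$-dimensional cube $J\subset \mathbb{R}^{m}$
and points $y_{2},...,y_{N}\in \mathbb{R}^{m}\setminus J$ with
$J\times \{(y_{2},...,y_{N})\}\subset F(Z)$. Put
\begin{equation*}
\zeta (y)=(\zeta _{1}(y),...,\zeta _{N}(y))=F^{-1}(y,y_{2},...,y_{N}),\qquad
y\in J.
\end{equation*}
Then
\begin{equation*}
h_{k}\circ (\varepsilon _{1}\mu _{\zeta (y)})=\delta _{y}+\rho ,  \tag{2.6}
\end{equation*}
where the measure $\rho $ does not depend on $y$.

The set $\Gamma =\zeta _{1}(J)$ is homeomorphic to $J$, so its dimension is
$m<n$. The open set $V=h_{k}^{-1}(\mathrm{int}\,J)$ is nonempty, and by (2.4)
it is not contained in $\Gamma $. By (2.4) and (D2), the open set
$V\setminus \Gamma $ contains a compact set $Y$ with $\dim _{2}Y\geq n$. None
of the points $\zeta _{l}(y)$ lies in $Y$, because $\zeta _{1}(y)\in \Gamma $
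and $h_{k}(\zeta _{l}(y))=y_{l}\notin J$ for $l\geq 2$.

Apply (2.5) to this $Y$ and take one measure from the resulting family,
\begin{equation*}
\nu =\sum_{s=1}^{M}\alpha _{s}\delta _{x_{s}},\qquad \alpha _{s}=\pm 1,\quad
x_{s}\in Y,\quad M\leq 2^{k-1}.
\end{equation*}
Since $h_{1}\circ \nu =0$, we have $\sum_{s}\alpha _{s}=0$. Define
\begin{equation*}
\mu =\nu -\sum_{s=1}^{M}\alpha _{s}\,\varepsilon _{1}\mu _{\zeta (h_{k}(x_{s}))}.
\end{equation*}
For $i<k$, every term has zero image under $h_{i}$. By (2.6),
\begin{equation*}
h_{k}\circ \mu =-\Big(\sum_{s=1}^{M}\alpha _{s}\Big)\rho =0.
\end{equation*}
The restriction of $\mu $ to $Y$ equals $\nu $, so $\mu \neq 0$. Its support
is a closed path with at most $M(N+1)\leq 4^{k-1}+2^{k-1}$ points.
\end{proof}

For networks with limited weights we obtain the following.

\bigskip

\textbf{Theorem 2.4.} \textit{Let $k\geq 2$, let $\sigma $ be continuous and
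let $X\subset \mathbb{R}^{d}$ be compact. If $\mathcal{M}(\sigma ;W,\Theta )$
is dense in $C(X)$, or if it merely fits arbitrary data at any $4^{k}$ points
of $X$, then}
\begin{equation*}
\dim _{2}X\leq \lfloor k/2\rfloor .
\end{equation*}
\textit{If $k$ is odd, the directions are linearly independent and $\sigma $
is not a polynomial, then density holds on some topological cube of dimension
$\lfloor k/2\rfloor $.}

\begin{proof}
Every element of $\mathcal{M}(\sigma ;W,\Theta )$ is a sum (1.2) with
$h_{i}(\mathbf{x})=\mathbf{a}^{i}\cdot \mathbf{x}$. If $n=\dim _{2}X>k/2$,
then $n\geq 2$ and $k+1\leq 2n$. Theorem 2.3 gives a closed path with at most
$4^{k}$ points, which contradicts either hypothesis.

Now let $k=2n+1$. By Kolmogorov's theorem \cite{K} (trivially, if $n=1$),
there are $\varphi _{1},...,\varphi _{k}\in C(I^{n})$ such that every function
in $C(I^{n})$ equals $\sum_{i}g_{i}\circ \varphi _{i}$ with continuous
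$g_{i}$. In particular, the $\varphi _{i}$ separate points. Choose vectors
$\mathbf{b}^{1},...,\mathbf{b}^{k}$ biorthogonal to the directions, and let
$X$ be the image of the embedding $\sum_{i}\varphi _{i}\mathbf{b}^{i}$. Then
every function in $C(X)$ has the form
$\sum_{i}g_{i}(\mathbf{a}^{i}\cdot \mathbf{x})$. Hence no nonzero measure on
$X$ has all $k$ projections zero, and density follows from
\cite[Theorem 2.4]{IS}.
\end{proof}

We turn to the construction of inner functions without closed paths. Fix
$n\geq 2$ and put $Q=\{1,...,2n+1\}$. Given real functions $\psi _{q}$,
$q\in Q$, and a subspace $L\subset \mathbb{Q}^{\{1,...,r\}\times Q}$, let
$T(L)$ be the set of real tuples $t_{1}<\cdots <t_{r}$ such that
\begin{equation*}
\sum_{l=1}^{r}\sum_{q\in Q}u_{lq}\psi _{q}(t_{l})=0\qquad \text{for all }u\in L.
\tag{2.7}
\end{equation*}
The next lemma says that, for suitable $\psi _{q}$, the values at $r$ points
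never satisfy more than $r$ independent rational relations. Inequalities of
this kind are familiar in model theory from the work of Hrushovski \cite{Hr},
and Wilkie \cite{Wi} obtained one for entire functions.

\bigskip

\textbf{Lemma 2.5.} \textit{There exist entire functions $\psi _{q}$,
$q\in Q$, real and strictly increasing on $\mathbb{R}$, such that for all
$r\geq 1$ and all $L$:}

\textit{1) if $\dim L>r$, then $T(L)$ is empty;}

\textit{2) if $\dim L=r$, then $T(L)\cap I^{r}$ is finite.}

\begin{proof}
Put
\begin{equation*}
\psi _{q}(t)=\sum_{j=1}^{\infty }a_{qj}\frac{e^{jt}}{j!},
\end{equation*}
where the $a_{qj}$ are independent random variables, uniformly distributed on
$[1,2]$. These functions are entire and strictly increasing on $\mathbb{R}$.
Fix $r$ and $L$ with $s=\dim L\geq r$. A basis of $L$ turns (2.7) into an
equation $G_{a}(t)=0$, where $G_{a}$ is an analytic map from the open set
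$\{t_{1}<\cdots <t_{r}\}$ to $\mathbb{R}^{s}$.

The coefficient arrays $a$ for which $0$ is not a regular value of $G_{a}$
form a measurable set, since this set is the projection of a $\sigma $-compact
set of pairs $(a,t)$. Fix all $a_{qj}$ with $j>r$. The matrix
$(e^{jt_{l}})_{j,l\leq r}$ is invertible by Vandermonde's formula. So, for
fixed $t$, the array $(\psi _{q}(t_{l}))$ is an invertible affine function of
$(a_{qj})_{j\leq r}$. Hence $G_{a}(t)$, as a function of these coefficients
and of $t$, is a submersion. By the parametric form of Sard's theorem, $0$ is
a regular value of $G_{a}$ for almost all $(a_{qj})_{j\leq r}$. By Fubini's
theorem it is a regular value with probability one. There are only countably
many pairs $(r,L)$, so one array $a$ works for all of them.

For this array, $T(L)$ is empty if $s>r$ and discrete if $s=r$. The set
$T(L)$ is semianalytic in $\mathbb{R}^{r}$, and the connected components of a
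semianalytic set form a locally finite family \cite[Section 2]{BM}. Therefore
a discrete $T(L)$ has only finitely many points in $I^{r}$.
\end{proof}

For a finite set $V$, a subspace $L\subset \mathbb{Q}^{V\times Q}$ and
$A\subset V$, let $L_{A}$ denote the space of vectors of $L$ which vanish
outside $A\times Q$.

\bigskip

\textbf{Lemma 2.6.} \textit{Let $V_{0}\subset V$, and assume that
$\dim L_{A}\leq |A\cap V_{0}|$ for all $A\subset V$. Then there is a map
$c:V_{0}\rightarrow Q$ such that no nonzero vector of $L$ vanishes at all the
positions $(v,c(v))$, $v\in V_{0}$.}

\begin{proof}
We use Rado's theorem in its defect form (see \cite{Ra} and
\cite[Section 11.2]{Ox}). It states that, given finite subsets $R_{v}$,
$v\in V_{0}$, of a vector space, the largest number of linearly independent
vectors which can be chosen, at most one for each index $v$, equals
\begin{equation*}
\min_{A\subset V_{0}}\Big(|A|+\dim \mathrm{span}\bigcup_{v\in V_{0}\setminus A}R_{v}\Big).
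\end{equation*}
Let $R_{v}$ consist of the functionals $u\mapsto u_{vq}$, $q\in Q$, on $L$.
The common kernel of the functionals with $v\in V_{0}\setminus A$ is
$L_{A\cup (V\setminus V_{0})}$, and its dimension is at most $|A|$. Hence
their span has dimension at least $\dim L-|A|$, and the minimum is at least
$\dim L$. So we can choose a basis of the dual space of $L$, taking at most
one functional for each $v$. This defines $c$ at the indices used, and we
extend it to $V_{0}$ arbitrarily.
\end{proof}

From now on the $\psi _{q}$ are the functions of Lemma 2.5, and
\begin{equation*}
h_{q}(\mathbf{x})=\sum_{p=1}^{n}2^{p}\psi _{q}(x_{p}),\qquad
\mathbf{x}\in \mathbb{R}^{n},\quad q\in Q.  \tag{2.8}
\end{equation*}
Let $e(\mathbf{x},q)$ be the vector of coefficients of this sum. It is
indexed by $\mathbb{R}\times Q$, its entry at $(t,q)$ is
$\sum_{p:\,x_{p}=t}2^{p}$, and its entries at $(t,q^{\prime })$ with
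$q^{\prime }\neq q$ are zero. By the uniqueness of binary expansions,
$e(\mathbf{x},q)$ determines both $\mathbf{x}$ and $q$.

The next theorem has the form which Lorentz \cite{Lo} gave to Kolmogorov's
theorem. Its proof keeps Kolmogorov's idea that every point should be
separated from the others by a majority of the inner functions. His systems
of small cubes are replaced by a partition of the real line obtained from
Lemma 2.6.

\bigskip

\textbf{Theorem 2.7.} \textit{There exist entire functions
$\psi _{1},...,\psi _{2n+1}$, real and strictly increasing on $\mathbb{R}$,
such that every function $f:\mathbb{R}^{n}\rightarrow \mathbb{R}$ can be
written as}
\begin{equation*}
f(\mathbf{x})=\sum_{q=1}^{2n+1}g\Big(\sum_{p=1}^{n}2^{p}\psi _{q}(x_{p})\Big),
\qquad \mathbf{x}\in \mathbb{R}^{n},  \tag{2.9}
\end{equation*}
\textit{with some $g:\mathbb{R}\rightarrow \mathbb{R}$. If $f$ is bounded,
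then $g$ can be chosen so that $\sup |g|\leq \sup |f|$.}

\begin{proof}
We first find a map $c:\mathbb{R}\rightarrow Q$ such that the family of
numbers
\begin{equation*}
\psi _{q}(t),\qquad t\in \mathbb{R},\quad q\neq c(t),  \tag{2.10}
\end{equation*}
is linearly independent over $\mathbb{Q}$. Let $V\subset \mathbb{R}$ be
finite, and let $L\subset \mathbb{Q}^{V\times Q}$ be the space of all
rational relations among the numbers $\psi _{q}(t)$, $t\in V$. By Lemma 2.5,
$\dim L_{A}\leq |A|$ for all $A\subset V$. Lemma 2.6 with $V_{0}=V$ gives a
map on $V$ for which the part of (2.10) with $t\in V$ is independent. The
maps $c\in Q^{\mathbb{R}}$ with this property thus form a nonempty closed
set, which decreases as $V$ grows. By Tychonoff's theorem these sets have a
common element $c$, and it is the required map.

For each $\mathbf{x}\in \mathbb{R}^{n}$ choose a set
\begin{equation*}
Q(\mathbf{x})\subset Q\setminus \{c(x_{1}),...,c(x_{n})\},\qquad
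|Q(\mathbf{x})|=n+1.
\end{equation*}
If $q\in Q(\mathbf{x})$, then $h_{q}(\mathbf{x})$ is the rational combination
of the numbers (2.10) with coefficient vector $e(\mathbf{x},q)$. Hence the
values $h_{q}(\mathbf{x})$, taken over all pairs $(\mathbf{x},q)$ with
$q\in Q(\mathbf{x})$, are pairwise distinct.

For a bounded function $u$ on $\mathbb{R}^{n}$, we can therefore define
$g_{u}$ by $g_{u}(h_{q}(\mathbf{x}))=u(\mathbf{x})$ for $q\in Q(\mathbf{x})$,
and $g_{u}=0$ at all other points. Then
\begin{equation*}
\sum_{q\in Q}g_{u}(h_{q}(\mathbf{x}))=(n+1)u(\mathbf{x})+(Bu)(\mathbf{x}),
\qquad (Bu)(\mathbf{x})=\sum_{q\notin Q(\mathbf{x})}g_{u}(h_{q}(\mathbf{x})).
\end{equation*}
The operator $B$ is linear and has norm at most $n$ on the space of bounded
functions with the supremum norm. By the Neumann series,
$(n+1)\mathrm{Id}+B$ has an inverse of norm at most $1$. For bounded $f$ take
$u=((n+1)\mathrm{Id}+B)^{-1}f$ and $g=g_{u}$. This proves the second
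assertion.

In particular, the right side of (2.9) takes arbitrary values on any finite
set. So the measures
$\nu _{\mathbf{x}}=\sum_{q\in Q}\delta _{h_{q}(\mathbf{x})}$,
$\mathbf{x}\in \mathbb{R}^{n}$, are linearly independent. For arbitrary $f$,
choose a linear functional $\Phi $ on the finitely supported measures on
$\mathbb{R}$ such that $\Phi (\nu _{\mathbf{x}})=f(\mathbf{x})$ for all
$\mathbf{x}$. Then $g(y)=\Phi (\delta _{y})$ satisfies (2.9).
\end{proof}

If the number of data points is limited, one term of (2.9) can be dropped,
and Theorem 2.3 shows that no further saving is possible.

\bigskip

\textbf{Theorem 2.8.} \textit{Let $n\geq 2$ and $N\geq 4^{2n-1}$. There exist
$k$ continuous real functions on $I^{n}$ which interpolate at $N$ points if
and only if $k\geq 2n$. In this case the functions can be chosen real
analytic.}

\begin{proof}
\textbf{Sufficiency.} We shall find a nondegenerate closed interval
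$J\subset I$ such that the functions $h_{1},...,h_{2n}$ in (2.8) have no
closed path with at most $N$ points in $J^{n}$. An affine change of variables
then takes $J^{n}$ to $I^{n}$.

Consider the subspaces $L\subset \mathbb{Q}^{\{1,...,s\}\times Q}$, $s\leq nN$,
which are spanned by integer vectors with entries of absolute value less than
$2^{n+1}$. There are finitely many of them. For each such $L$ and each
nonempty $A\subset \{1,...,s\}$ with $\dim L_{A}=|A|$, regard $L_{A}$ as a
subspace of $\mathbb{Q}^{A\times Q}$. By Lemma 2.5, the set
$T(L_{A})\cap I^{|A|}$ is finite. Choose $J$ so that it contains no
coordinate of any point of these finitely many sets.

Suppose that $S\subset J^{n}$ is a closed path with $|S|\leq N$, and let
$\mu $ be a corresponding measure with support $S$. Let $V\subset J$ be the
set of all coordinates of the points of $S$, listed in increasing order. Let
$L\subset \mathbb{Q}^{V\times Q}$ be spanned by the vectors
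\begin{equation*}
e(\mathbf{x},q)-e(\mathbf{x}^{\prime },q),\qquad \text{where }
\mathbf{x},\mathbf{x}^{\prime }\in S,\quad q\leq 2n,\quad
h_{q}(\mathbf{x})=h_{q}(\mathbf{x}^{\prime }).  \tag{2.11}
\end{equation*}
This is one of the subspaces considered above, and its elements are relations
among the numbers $\psi _{q}(t)$, $t\in V$. So for nonempty $A\subset V$ the
elements of $A$ form a tuple in $T(L_{A})$. Lemma 2.5 excludes
$\dim L_{A}>|A|$, and the choice of $J$ excludes $\dim L_{A}=|A|$. Hence
$\dim L_{A}\leq |A|-1$. We may therefore fix $v_{0}\in V$ and apply Lemma 2.6
with $V_{0}=V\setminus \{v_{0}\}$, obtaining a map $c:V_{0}\rightarrow Q$.

For $q\leq 2n$, let $S_{q}$ be the set of points of $S$ which have no
coordinate $t\in V_{0}$ with $c(t)=q$. If
$\mathbf{x},\mathbf{x}^{\prime }\in S_{q}$ and
$h_{q}(\mathbf{x})=h_{q}(\mathbf{x}^{\prime })$, then the vector (2.11)
vanishes at all positions $(t,c(t))$. It is therefore zero, and
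$\mathbf{x}=\mathbf{x}^{\prime }$. Thus $h_{q}$ is injective on $S_{q}$.
Since $h_{q}\circ \mu =0$, we get
\begin{equation*}
|\mu |(S_{q})=\Vert h_{q}\circ (\mu |_{S_{q}})\Vert
=\Vert h_{q}\circ (\mu |_{S\setminus S_{q}})\Vert
\leq \Vert \mu \Vert -|\mu |(S_{q}).
\end{equation*}
It follows that $\sum_{q=1}^{2n}|\mu |(S_{q})\leq n\Vert \mu \Vert $. On the
other hand, every point of $S$ lies in at least $n$ of the sets $S_{q}$, and
a point having $v_{0}$ as a coordinate lies in at least $n+1$ of them. So the
same sum is strictly greater than $n\Vert \mu \Vert $, a contradiction.

\bigskip

\textbf{Necessity.} If $k\leq 2n-1$, Theorem 2.3 gives a closed path with at
most $4^{k}\leq N$ points.
\end{proof}

\textbf{Examples.}

(1) Take any three directions in $\mathbb{R}^{d}$. By Theorem 2.3, every
topological disc in $\mathbb{R}^{d}$, however irregular, contains a closed
path with at most $20$ points. The same holds for every compact subset of
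$\mathbb{R}^{3}$ of covering dimension two, since such a set has mod $2$
dimension two \cite[Theorem 1.10]{Dr}. Thus in $\mathbb{R}^{3}$ networks with
three directions can be dense only on sets of covering dimension at most one.

(2) Let $1\leq m<n$, and let $k$ be the least number of fixed continuous maps
$I^{n}\rightarrow \mathbb{R}^{m}$ for which the sums (1.2), with continuous
outer functions of $m$ variables, are dense in $C(I^{n})$. Then
\begin{equation*}
\lfloor 2n/m\rfloor \leq k\leq \lfloor 2n/m\rfloor +1.
\end{equation*}
The lower bound is Theorem 2.3. The upper bound follows by arranging
Kolmogorov's $2n+1$ inner functions in groups of at most $m$.

(3) Let $n=2$. The functions (2.8) separate points by Theorem 2.7, so they
map $I^{2}$ analytically and homeomorphically onto a disc
$X\subset \mathbb{R}^{5}$. Let $\pi _{1},...,\pi _{5}$ be the coordinate
projections. Applying Theorem 2.7 to the sign of a finitely supported measure
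$\mu $ on $X$, we obtain
\begin{equation*}
\Vert \mu \Vert \leq \sum_{q=1}^{5}\Vert \pi _{q}\circ \mu \Vert .
\end{equation*}
However, Henkin's theorem \cite{H,VH} states that for continuously
differentiable inner functions on a square, the sums (1.2) with continuous
$g_{i}$ are nowhere dense in $C(I^{2})$. So $X$ carries a nonzero measure
with five zero projections, although no finitely supported measure of norm
one comes close to having this property. Sternfeld \cite{S86} first found
this phenomenon for continuous maps of compact metric spaces. Here it occurs
on an analytic disc. It also follows that for some polynomial $f$ no bounded
function $g$ in (2.9) is Borel measurable.

\bigskip

\textbf{Remark.} By Theorem 2.3 and Kolmogorov's theorem, the least number of
continuous inner functions needed for density in $C(I^{n})$ is either $2n$ or
$2n+1$. The same is true for the absence of all closed paths. We have not
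been able to decide between these two values. Theorem 2.8 shows that a proof
in favor of $2n+1$ cannot rest on closed paths whose length is bounded in
terms of $n$. We also do not know what the right form of Theorem 2.3 is for
those compact spaces whose covering dimension exceeds their mod $2$
dimension.

\end{document}
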